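# The exact capacity threshold of long symmetric codes for the depolarizing channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Codes in the symmetric subspace of $n$ qubits are behind the recent increases in the capacity threshold of the depolarizing channel. We ask how much noise such codes can tolerate at all. For the channel with Pauli error probabilities $(1-3p,p,p,p)$, the no-cloning argument excludes $p\ge 1/12$. We prove that for every $p$ with $p_*<p\le 1/4$, where $p_*=(2-\sqrt2)/8=0.07322\ldots$, the channel restricted to the symmetric subspace has exactly zero quantum and private capacity once $n$ is large enough, depending on $p$. There is no restriction on the rank or the number of excitations of the code, or on the outer code. Positive rates are known for $p<p_*$, so the threshold of symmetric codes converges to $p_*$. The proof constructs a cloning map that need not be completely positive, but has exact marginals and obeys a Cauchy–Schwarz inequality.

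## 1 Introduction

A channel has positive quantum capacity as soon as one input to some number of copies has positive coherent information, however small. This makes upper bounds on a noise threshold hard to prove. An approximation argument can show that a rate is tiny, but a threshold bound has to show that it is zero.

Agarwal, Kalra, Lee, Leung, Schaeffer, Sinha and Smith [AKL+26] raised the threshold of the qubit depolarizing channel by optimizing over rank two states in the symmetric subspace $\mathrm{Sym}^n$ of $n$ qubits. They found no peak as $n$ grew. They attributed the improvement to the many Kraus operators that annihilate $\mathrm{Sym}^n$, which leave the environment with less entropy.

Symmetry also helps the environment, because a symmetric state is highly redundant. This suggests a question: what replaces the no-cloning bound when the inputs are promised to be symmetric? In this paper we answer it for long blocks.

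### 1.1 Previous Work

We use error probabilities $(1-3p,p,p,p)$ throughout. Random stabilizer codes reach $p=0.06310$, and the concatenated codes of Fern and Whaley [FW08] reach $0.06376$. Extending the method of Bhalerao and Leditzky [BL25], the authors of [AKL+26] reached $0.06466$ at $n=45$. Krohn-Grimberghe [Kro26] certified $0.06495$ in exact arithmetic.

Ahmed et al. [ABL+26a] found that symmetric states with boundedly many excitations see a bosonic Gaussian channel as $n\to\infty$. A single-mode Gaussian channel has positive capacity unless it is antidegradable [MCF+26, ABL+26b]. It follows that for every $p<p_*$ and all large $n$, some state on $\mathrm{Sym}^n$ has positive coherent information [ABL+26b, Theorems 1 and 5].

The Gaussian limit is antidegradable for $p\ge p_*$, but this does not give a converse. The limit omits states that are spread over the Bloch sphere, including repetition codes, and it cannot see rates that vanish with $n$. The bounds of Baghali Khanian, Leung and Smith [BLS26] concern rates under full permutation invariance, and do not apply to codes built from many symmetric blocks. To our knowledge, the only upper bound on the threshold of symmetric codes has been the general bound $1/12$ [BDE+98].

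### 1.2 Our Results

Let $\mathcal N_n$ denote $n$ copies of the depolarizing channel with the input restricted to $\mathrm{Sym}^n$.

**Theorem 1.1.** *Let $p_*<p\le1/4$. There is an $n_0(p)$ such that $\mathcal N_n$ has zero private capacity, and hence zero quantum capacity, for all $n\ge n_0(p)$. The same holds for every product $\mathcal N_{n_1}\otimes\cdots\otimes\mathcal N_{n_r}$ with all $n_i\ge n_0(p)$.*

Noise can be added at the receiver, so these capacities do not increase with $p$. Together with [ABL+26b], this gives the threshold.

**Corollary 1.2.** *Let $p_n$ be the supremum of the $p\le1/4$ for which some state on $\mathrm{Sym}^n$ has positive coherent information. Then $p_n\to p_*$. The thresholds for positive quantum and private capacity of $\mathcal N_n$ have the same limit.*

We do not compute $n_0(p)$ or treat $p=p_*$, and we do not claim that $\mathcal N_n$ is antidegradable. Short blocks are not covered, so the theorem does not bound the threshold of unrestricted codes.

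Section 3 gives a criterion for zero capacity. It implies that the environment is less noisy than the receiver in the sense of Watanabe [Wat12]. The idea of certifying this with a non-positive map that contracts second moments is the signed lift of Zhu and Wang [ZW26]. Non-positive cloning maps appear in [PFBC24].

Section 4 shows that typical noise events can be cloned physically. The main difficulty is the rare events in which the receiver gets an unusually good channel. In Section 5 we accompany each of these by a poor second copy, and then subtract that copy again. The size of this correction is governed by an inequality between two large deviation rates, proved in Appendix B.

## 2 Background

### 2.1 Quantum Capacity

The private capacity $P(\mathcal N)$ is the regularized maximum, over input ensembles, of the Holevo information of the receiver minus that of the environment. It is at least the quantum capacity [Dev05]. Holevo information is an average of relative entropies. Hence $P(\mathcal N)=0$ if, for all $r$ and all input states $\rho,\sigma$,
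$$D\big(\mathcal N^{\otimes r}(\rho)\,\|\,\mathcal N^{\otimes r}(\sigma)\big)\le D\big((\mathcal N^c)^{\otimes r}(\rho)\,\|\,(\mathcal N^c)^{\otimes r}(\sigma)\big).\tag{1}$$
We will use Kosaki's formula [Kos86], which holds on any finite-dimensional $C^*$-algebra:
$$D(\rho\|\sigma)=\int_0^\infty\Big(\frac1{1+y}-\inf_Y\Big[\operatorname{Tr}\rho(1-Y)^\dagger(1-Y)+\frac1y\operatorname{Tr}\sigma YY^\dagger\Big]\Big)\frac{dy}y.\tag{2}$$

Logarithms are natural, and $D(a\|b)$ for numbers $a,b$ is the binary relative entropy. For maps, $\mathcal F\le\mathcal G$ means that $\mathcal G-\mathcal F$ is completely positive (CP). We write $\lesssim$ for an inequality that holds up to a factor $e^{o(n)}$, uniformly in all integer parameters.

### 2.2 Representation Theory

Put
$$\eta=1-4p,\qquad t=\frac{2\eta}{1+\eta},\qquad u=1-t,\qquad s=\frac ut,$$
so that $p_*$ corresponds to $\eta_*=1/\sqrt2$. The outputs of $\mathcal N_n$ commute with permutations. By Schur–Weyl duality we may discard the Specht modules and take the output algebra to be $\mathcal B=\bigoplus_m L(\mathrm{Sym}^m)$, over $m\le n$ with $m\equiv n \pmod 2$.

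An $SU(2)$-covariant map $\mathcal F$ from $\mathrm{Sym}^n$ to $\mathrm{Sym}^m$ is determined by its *symbol*
$$(m+1)\,\langle b^{\otimes m}|\,\mathcal F(|a\rangle\langle a|^{\otimes n})\,|b^{\otimes m}\rangle,$$
which is a polynomial in $z=|\langle a|b\rangle|^2$.

Let $\Phi_{k,m}$ be the channel that keeps $k$ qubits and applies the optimal $k\to m$ cloner [Wer98]. Its symbol is $q_k=(k+1)z^k$. We call $\pi$ the *weights* of a mixture $\sum_k\pi(k)\Phi_{k,m}$. When an output size has the wrong parity, we add one clone. This preserves the weights and does not affect any estimate written with $\lesssim$.

**Lemma 2.1.** *For $k\le k'\le m\le n$ we have $\Phi_{k',m}\le(n+1)^2\,\Phi_{k,m}$.*

*Proof.* After a spin flip of the input, the Choi matrix of $\Phi_{k,m}$ is $(k+1)/(m+1)$ times the compression of $(2\Pi)^{\otimes k}$ to $\mathrm{Sym}^n\otimes\mathrm{Sym}^m$. Here $\Pi$ projects one input–output pair onto the singlet. By addition of angular momenta, the compression of $2\Pi$ to $\mathrm{Sym}^{l}\otimes\mathbb C^2$ has norm $(l+1)/l$. So
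$$\Phi_{k+1,m}\le\frac{k+2}{k+1}\cdot\frac{n-k+1}{n-k}\,\Phi_{k,m},$$
and these factors telescope. ∎

In particular, $\mathcal F\lesssim\mathcal G$ whenever the weights of $\mathcal F$ are stochastically larger than those of $\mathcal G$.

The block form of a tensor power gives $\mathcal N_n=\bigoplus_mP(m)\Psi_m$, where the channel $\Psi_m$ has symbol proportional to $(u+tz)^m$. Write $P(k|m)$ for the weights of $\Psi_m$. By Stirling's formula,
$$P(m)=e^{-nI(m/n)+o(n)},\qquad P(k|m)=e^{-mD(k/m\|t)+o(n)},\qquad I(x)=D\Big(\tfrac{1+x}2\Big\|\tfrac{1+\eta}2\Big).\tag{3}$$

The Casimir map $\Delta X=\sum_i[J_i,[J_i,X]]$, where the $J_i$ are the spin operators, acts on symbols as $-\partial_z\,z(1-z)\,\partial_z$. So the commuting maps $R_l=\mathrm{id}-\Delta/(l(l+1))$ satisfy
$$R_l\,q_k=\Big(1-\frac{k(k+1)}{l(l+1)}\Big)q_k+\frac{k(k+1)}{l(l+1)}\,q_{k-1}.\tag{4}$$
We use two facts about them.

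- For $l\ge m$, the map $R_l$ is a channel on $\mathrm{Sym}^m$. Indeed, $\Delta X=\frac{m(m+2)}2X-2\sum_iJ_iXJ_i$.
- Discarding one of $m$ output qubits acts on symbols as $R_m$. To check this, note that the output of $\Phi_{k,m}$ is the mixture of Dicke states in which $i$ qubits point along $a$ with probability $\binom ik/\binom{m+1}{k+1}$, and trace out one qubit.

## 3 Signed Cloners

A *signed cloner* of a map $\mathcal F:L(\mathrm{Sym}^n)\to\mathcal B$ is a Hermiticity-preserving map $\Omega:L(\mathrm{Sym}^n)\to\mathcal B\otimes\mathcal B$ whose two marginals both equal $\mathcal F$.

Let $V:\mathrm{Sym}^n\to\mathcal H=\bigoplus_m\mathrm{Sym}^m\otimes E_m$ be the minimal dilation of $\mathcal N_n$. Each $\Psi_m$ has a full rank Choi matrix, so $Y\otimes\psi\mapsto YV\psi$ is an isomorphism from $\mathcal B\otimes\mathrm{Sym}^n$ onto $\mathcal H$. Any linear map $\Omega$ into $\mathcal B\otimes\mathcal B$ therefore defines an operator $T$ on $\mathcal H$ by
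$$\langle XV\phi|\,T\,|YV\psi\rangle=\langle\phi|\,\Omega^\dagger(X^\dagger\otimes Y)\,|\psi\rangle .$$
We call $\|T\|$ the *cost* of $\Omega$. It satisfies the triangle inequality.

Suppose that $\Omega=\operatorname{Tr}_F[W\cdot W'^\dagger]$ for an auxiliary system $F$. Then the right side above equals $\langle (X\otimes 1)W'\phi|(1\otimes Y)W\psi\rangle$. If the first marginal of $W'\cdot W'^\dagger$ is at most $c_1\mathcal N_n$, and the second marginal of $W\cdot W^\dagger$ is at most $c_2\mathcal N_n$, the Cauchy–Schwarz inequality gives
$$\operatorname{cost}(\Omega)\le\sqrt{c_1c_2}.\tag{5}$$
Channels applied to either output can be absorbed into $W$ and $W'$.

**Lemma 3.1.** *If $\mathcal N_n$ has a signed cloner of cost at most $1$, then its private capacity is zero. The same holds for tensor products of such channels.*

*Proof.* Since the Choi matrices have full rank, there is a unique block diagonal operator $\mathcal L(Y)$ on the environment with $V^\dagger X\mathcal L(Y)V=\Omega^\dagger(X\otimes Y)$ for all $X\in\mathcal B$. Uniqueness gives $\mathcal L(1)=1$ and $\mathcal L(Y^\dagger)=\mathcal L(Y)^\dagger$. Also $\mathcal L(Y)V=TYV$ with $\|T\|\le1$. All of these properties pass to tensor products.

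For an input $\rho$ with outputs $\rho_B$ and $\rho_E$, they imply
$$\operatorname{Tr}\rho_E\,\mathcal L(Y)^\dagger\mathcal L(Y)\le\operatorname{Tr}\rho_B\,Y^\dagger Y .$$
Apply this to $1-Y$ and to $Y^\dagger$ in (2). The infimum for the environment is at most that for the receiver, which proves (1). ∎

A little extra noise removes a small excess in the cost.

**Lemma 3.2.** *Suppose that at parameter $\eta_0<1$ the channels $\mathcal N_n$ have signed cloners of cost at most $1+o(1)$. Then at each $\eta\in[0,\eta_0)$ they have signed cloners of cost at most $1$ for all large $n$.*

*Proof.* Let $\mathcal D$ be the depolarizing channel with parameter $\mu=\eta/\eta_0$. Let $v$ and $v_0$ be the single qubit dilations at $\eta$ and $\eta_0$, and define $K(Xv\psi)=\mathcal D^\dagger(X)v_0\psi$. For $\chi=v\psi_0+\sum_{i=1}^3\sigma_iv\psi_i$ we have
$$\|\chi\|^2-\|K\chi\|^2=\mu(1-\mu)\Big\|\sum_{i=1}^3\sigma_iv_0\psi_i\Big\|^2+(1-\mu)\sum_{i=1}^3\|\psi_i\|^2 .$$
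So $K$ is a contraction that maps the range of $v$ isometrically onto that of $v_0$. It maps the orthogonal complements into each other, with some norm $c<1$.

For $X\in\mathcal B$, the projection of $XV\psi$ onto the range of $v^{\otimes n}$ lies in the range of $V$, because $X$ commutes with permutations. Hence, on $\mathcal H$, the operator $K^{\otimes n}$ is the direct sum of an isometry on the range of $V$ and an operator of norm at most $c$.

Now apply $\mathcal D^{\otimes n}$ to both outputs of the given cloner. This gives a signed cloner at $\eta$ with $T=(K^{\otimes n})^\dagger T_0K^{\otimes n}$. The marginal conditions say that $T_0V_0=T_0^\dagger V_0=V_0$. Therefore $\|T\|\le\max(1,c^2\|T_0\|)$. ∎

We will build signed cloners with the following device. Let $\mathcal Z$ be a Hermiticity-preserving map with two outputs and first marginal $\mathcal F$, and let $\mathcal P,\mathcal Q$ be channels. Since $\mathcal Q-\mathcal P$ annihilates the trace,
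$$\big((\mathcal Q-\mathcal P)\otimes\mathrm{id}\big)\mathcal Z\;+\;\text{(the same map with its outputs swapped)}\tag{6}$$
is a signed cloner of $\mathcal Q\mathcal F-\mathcal P\mathcal F$. The second marginal of $\mathcal Z$ affects only the cost.

## 4 Cloning the Typical Events

From now on, $\eta<\eta_*$ is fixed and sufficiently close to $\eta_*$.

Consider measuring $j$ copies of $a$ with the coherent state POVM and preparing $m$ copies of the outcome. The symbol is the spherical convolution of $q_j$ and $q_m$. By Chiribella's identity [Chi10], it has weights
$$\pi_{j,m}(k)=\binom jk\binom{m+1}{k+1}\Big/\binom{j+m+1}m .$$
For $m\le n$, let $\mathcal E_{j,m}=\sum_k\pi_{j,m}(k)\Phi_{k,m}$. This is a channel on $\mathrm{Sym}^n$ even when $j>n$. The identity $\sum_jt^j\binom jk=t^k/u^{k+1}$ gives
$$\Psi_m=\sum_{j\ge0}Q(j|m)\,\mathcal E_{j,m},\qquad Q(j|m)\propto t^j\binom{j+m+1}m .\tag{7}$$
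The law $Q(\cdot|m)$ is stochastically increasing in $m$ and exponentially concentrated near $m/s$.

We have $R_j\mathcal E_{j,m}=\mathcal E_{j-1,m}$, so $\pi_{j,m}$ is stochastically increasing in $j$. Discarding a qubit turns $\mathcal E_{j,m}$ into $\mathcal E_{j,m-1}$. Thus the receiver can lower $m$, and can lower $j$ as long as $j\ge m$.

Fix a small $\epsilon>0$. Let $m_0$ and $j_0$ be $(\eta+\epsilon)n$ and $(\eta+2\epsilon)n/s$, suitably rounded.

**Lemma 4.1.** *There is a $\gamma>0$ such that the following holds for large $n$. For $m\le m_0$ and $n<j\le j_0$, the channel $\mathcal E_{j,m}$ has a signed cloner $\Omega^++\Omega^-$, where $\Omega^+$ is CP and both its marginals are at most $\mathcal E_{j,m}$. If $c\in[0,1]$ satisfies $c\,\mathcal E_{j,m}\le\mathcal N_n$, then $\operatorname{cost}(c\,\Omega^-)\le e^{-\gamma n}$.*

*Proof.* Let $\Gamma_{r,M}$ be the channel that clones $n\to M$ and keeps $r$ qubits. Its symbol is $R_{r+1}\cdots R_Mq_n$. So $\Gamma_{r,M+1}=R_{M+1}\Gamma_{r,M}$, and the receiver can raise $M$.

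We first decompose $\mathcal E_{j_0,r}$. Put $F_M=\sum_{k>n}\pi_{j_0,M}(k)q_k$. By (4),
$$R_{M+1}F_{M+1}=F_M+w_Mq_n,\qquad w_M=\binom{j_0}{n+1}\binom Mn\Big/\binom{j_0+M+2}{M+1}.$$
Here $F_n=0$, and $\pi_{j_0,M}$ concentrates on $k=j_0>n$ as $M\to\infty$. Telescoping gives, for every $r\le n$,
$$\mathcal E_{j_0,r}=\sum_{M\ge n}w_M\,\Gamma_{r,M}.$$

The sequence $w_M$ is unimodal, with mode $M_0=nJ/(J-1)+O(1)$, where $J=j_0/n$. At $\epsilon=0$, the inequality $J/(J-1)>2\eta$ is equivalent to $2\eta^2<1$. This is where $\eta_*$ comes from. We choose $\epsilon$ so that $M_0>2m_0+\epsilon n$. Since $\sum_{M\ge M_0}w_M\ge1/(M_0+1)$, Lemma 2.1 gives
$$\Gamma_{r,M}\lesssim\mathcal E_{j_0,r}\lesssim e^{nI(r/n)}\mathcal N_n\qquad(M\le M_0,\ r\le m_0).\tag{8}$$

Let $\mathcal Q$ be a channel taking $\mathcal E_{j_0,m_0}$ to $\mathcal E_{j,m}$. For $M\ge2m_0$, let $\mathcal S_M$ clone $n\to M$, keep two disjoint groups of $m_0$ qubits, and apply $\mathcal Q$ to each group. Set $\Omega^+=\sum_{M\ge2m_0}w_M\mathcal S_M$.

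For $M<2m_0$, let $\mathcal Z$ clone $n\to M$ and split the result into $m_0$ and $r=M-m_0$ qubits. Apply (6) with $\mathcal P=\mathcal QR_{M+1}\cdots R_{2m_0}$, and add $\mathcal S_{2m_0}$. The result is a signed cloner of $\mathcal Q\Gamma_{m_0,M}$. Let $\Omega^-$ be the sum of these cloners with coefficients $w_M$. By (5) and (8), the $M$th term of $c\,\Omega^-$ has squared cost $\lesssim w_M^2\,e^{nI(r/n)}$.

Write $d=(M_0-M)/n>\epsilon$. The rate function of $w_M$ in the variable $y=M/n$ has second derivative
$$\frac1{y-1}+\frac1{J+y}-\frac2y .$$
This decreases on $(1,M_0/n]$. At $\eta=\eta_*$ and $\epsilon=0$, its value at the right endpoint is $1.207\ldots$. So $w_M^2\lesssim e^{-1.1nd^2}$. On the other hand, $|r/n-\eta|\le d+o(1)$, and $I''\le2.1$ on $[0,0.72]$. Hence $I(r/n)\le1.05d^2+o(1)$, and every term has exponentially small cost. ∎

## 5 Cloning the Rare Events

For the remaining events, the leftover clones are too poor a second copy. We need asymmetric cloners that also use the ancilla of the cloning machine.

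### 5.1 Asymmetric Cloners

Write $|a^hf^g\rangle$ for the projection of $a^{\otimes h}\otimes f^{\otimes g}$ onto $\mathrm{Sym}^{h+g}$. For output sizes $m,r\le n$ and for $n-r\le h\le m$, define
$$W_h:\ a^{\otimes n}\ \longmapsto\ |a^hf^{m-h}\rangle\otimes|a^{n-h}f^{r-n+h}\rangle .$$
The right side is regarded as a square-integrable function of the unit vector $f\in\mathbb C^2$, and this function space is the auxiliary system $F$.

For $h'\in\{h,h+1\}$, let $\mathcal Z_{r,h,h'}$ be the trace-preserving multiple of $\operatorname{Tr}_F[W_h\cdot W_{h'}^\dagger+W_{h'}\cdot W_h^\dagger]$. By covariance, $W_{h'}^\dagger W_h$ is a scalar. It is an average of integrals $\int|\langle a|f\rangle|^{2c}df$ with $c\le n$, so it lies in $[1/(n+1),1]$. Normalization therefore does not affect our estimates.

**Lemma 5.1.** *Let $\kappa=r-n+h+h'$. The first marginal of $\mathcal Z_{r,h,h'}$ has symbol proportional to $\sum_kU(k)z^k$, where*
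$$U(k)=\frac{(m+n+\kappa+1-h-h'-k)!}{(k-h)!\,(k-h')!\,(m-k)!\,(n-k)!\,(\kappa-k)!}\tag{9}$$
*for $h'\le k\le\min(m,n,\kappa)$, and $U(k)=0$ otherwise.*

The proof is in Appendix A.

Let $\mathcal U_1,\mathcal U_2$ be the two normalized marginals of $W_h\cdot W_h^\dagger$. Both are given by Lemma 5.1 with $h'=h$, after exchanging the outputs for $\mathcal U_2$. Introduce the rescaled parameters
$$x_1=\frac mn,\quad x_2=\frac rn,\quad h_1=\frac hn,\quad h_2=1-h_1,\quad g_i=x_i-h_i .$$
These range over a compact set, so uniform estimates may be checked along sequences on which they converge.

By Stirling's formula, the weight of $\mathcal U_i$ at $k=n(h_i+e)$ is $\exp(nS_i(e)+o(n))$. Here $S_i$ is continuous on $[0,\min(g_1,g_2)]$ with maximum $0$, and
$$S_i'(e)=\ln\frac{(g_1-e)(g_2-e)(h_{3-i}-e)}{e^2\,(g_1+g_2+h_{3-i}-e)} .\tag{10}$$
The numerator minus the denominator is linear in $e$. So the maximum is attained only at
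$$e_i=\big(g_1^{-1}+g_2^{-1}+h_{3-i}^{-1}\big)^{-1},$$
which is a Lipschitz function of the parameters. We put $k_i=h_i+e_i$.

The trade-off between the two outputs is simplest in the coordinates
$$\alpha=\frac1k-\frac1x,\qquad\beta=\frac1k-1 .$$
Suppose that $h_1,h_2,g_2>0$, and let $y_i=g_i/x_i$, $A=h_1y_1+h_2y_2$ and $\omega=y_1y_2/A$. Substitution gives
$$k_i=\frac{h_i}{1-\omega h_{3-i}},\qquad \alpha_i=\frac{y_i^2}A,\qquad \beta_i=\frac{(1-\omega)h_{3-i}}{h_i}.$$
Therefore
$$\sqrt{\alpha_1\alpha_2}=\omega,\qquad\sqrt{\beta_1\beta_2}=1-\omega,\qquad\frac{e_2}{k_2}=\omega h_1=\frac{\omega\beta_2}{\beta_2+1-\omega}.\tag{11}$$

Let $(\alpha_0,\beta_0)$ be the coordinates of the typical point $(x,k)=(\eta,\eta t)$. We will place the second output on the ray $(\alpha,\beta)=(\alpha_0,\beta_0)/\ell^2$, which is the curve
$$k=\frac{x}{1+(1-x)/(2\eta)},\qquad0\le x\le1 .\tag{12}$$
By (11), its position on the ray is then determined by the first output:
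$$\ell=\ell(x_1,k_1):=\sqrt{\alpha_0\alpha_1}+\sqrt{\beta_0\beta_1}.\tag{13}$$

**Lemma 5.2.** *For $j>n\ge m$, the channel $\mathcal E_{j,m}$ is exactly a convex combination of first marginals of maps $\mathcal Z_{r,h,h'}$ for which $(x_2,k_2)$ satisfies (12) up to $O(1/n)$.*

*Proof.* Regard (9) as a formal family in which $n$ is replaced by a free parameter $n'$, so that $r=n'+\kappa-h-h'$. Put $L=m+r+1$.

Lowering $\kappa$ by one multiplies $U(k)$ by $(\kappa-k)/(L-k)$. Raising $h$ by one multiplies it by $(k-h)/(L-k)$. If $\kappa>h$, then
$$L-k=\frac{L-h}{\kappa-h}\,(\kappa-k)+\frac{L-\kappa}{\kappa-h}\,(k-h).$$
So $U$ is a nonnegative combination of these two successors. The same is true with $n'$ in place of $\kappa$. After raising $h$ we reorder $h$ and $h'$, so they always differ by at most one. Successors that vanish are dropped.

Start from $n'=j$, $h=h'=0$ and a very large $\kappa$. Use the second rule until $n'=n$, and then use the first rule. Each step lowers $r$ by one. Stop as soon as $r\le n$ and $k_2$ is at least the right side of (12) at $x_2$.

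This happens at the latest when $g_2=0$, because then $k_2=x_2\le1$. Until then we have $\kappa>h$. Each step changes $(x_2,k_2)$ by $O(1/n)$, and a stop at $r=n$ forces $k_2=1$. So the final states satisfy (12) up to $O(1/n)$.

There are finitely many final states, independently of the initial $\kappa$, so their convex hull is closed. As the initial $\kappa$ tends to infinity, the normalized initial symbol tends to that of $\mathcal E_{j,m}$. ∎

### 5.2 Bounds on the Two Outputs

The next two lemmas apply to each term of this decomposition. They hold for the marginals of both $W_h$ and $W_{h'}$.

**Lemma 5.3.** *Let $n<j\le n^2$. Let $w$ be the coefficient of a term in Lemma 5.2, and let $\bar k=nk_1+o(n)$ be a mode of the weights of $\mathcal U_1$. With $\tau=\sum_{k\ge\bar k}\pi_{j,m}(k)$, we have $w\lesssim\tau$ and $w\,\mathcal U_1\lesssim\tau\,\mathcal E_{j,m}$.*

*Proof.* Let $\pi$ denote the weights of $\mathcal U_1$. Shifting an index in (9) or in $\pi_{j,m}$ by one changes the nonzero values by polynomial factors. So Lemma 5.2 gives $w\pi(k)\lesssim\pi_{j,m}(k)$ for all $k$. Taking $k=\bar k$ proves the first bound.

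Let $k_*$ be a mode of $\pi_{j,m}$. If $\bar k\le k_*$, then $\tau\ge1/(n+1)$ and the second bound follows.

Suppose that $\bar k>k_*$. The quotient $\pi/\pi_{j,m}$ is log-concave, since its successive ratios
$$\frac{n-k}{j-k}\cdot\frac{\kappa-k}{m+r+1-k}\cdot\frac{(k+1)^2}{(k+1-h)^2}$$
are nonincreasing in $k$. The quotient is at least as large at $\bar k$ as at $k_*$. So for $k\le k_*$ it is at most its value at $k_*$, which is at most $n+1$. For $k>k_*$, Lemma 2.1 gives $\Phi_{k,m}\lesssim\Phi_{k_*,m}\lesssim\mathcal E_{j,m}$. Thus $\mathcal U_1\lesssim\mathcal E_{j,m}$, and we conclude with $w\lesssim\tau$. ∎

For $0\le\ell\le1$, let $(x,k)$ be the corresponding point of (12). Define
$$C(\ell)=I(x)+xD(k/x\|t)+\frac{k\lambda^2}4\cdot\frac{\omega_0\beta_0}{\beta_0+(1-\omega_0)\ell^2},$$
where
$$\lambda=\ln\frac{1-x}{1-\eta},\qquad\omega_0=\frac{\sqrt{\alpha_0}}{\sqrt{\alpha_0}+\sqrt{\beta_0}} .$$
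For $\ell\ge1$, including $\ell=\infty$, put $C(\ell)=0$. Let $\bar m$ be a mode of $P(m)$.

**Lemma 5.4.** *If $r>\bar m$, discard qubits from the second output until $\bar m$ remain. Then $\mathcal U_2\lesssim e^{nC(\ell(x_1,k_1))}\,\mathcal N_n$.*

*Proof.* Before any qubits are discarded, (3) and Lemma 2.1 give $\mathcal U_2\lesssim e^{nB}\Psi_r$. Here $B$ is the larger of $0$ and the maximum of
$$S_2(e)+x_2D\big((h_2+e)/x_2\,\|\,t\big)\qquad\text{over } h_2+e\le tx_2 .$$
In this range, both terms decrease for $e>e_2$. By (10), the derivative of their sum is
$$\ln\frac{s\,(h_2+e)(g_1-e)(h_1-e)}{e^2\,(g_1+g_2+h_1-e)},$$
which equals $-\lambda$ at $e_2$. Since $g_1\le h_2$, the product $(h_2+e)(g_1-e)$ decreases in $e$. So does $(h_1-e)/(g_1+g_2+h_1-e)$. For $e<e_2$, the derivative is therefore at least
$$-\lambda+2\ln(e_2/e)\ \ge\ -\lambda+2(1-e/e_2).$$

If $x_2\ge\eta$, then $\lambda\le0$ and $B=0$. By (7) and the monotonicity of $Q$, discarding qubits turns $\Psi_r$ into a channel that is $\lesssim\Psi_{\bar m}\lesssim\mathcal N_n$.

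If $0<x_2<\eta$, integration gives $B\le x_2D(k_2/x_2\|t)+e_2\lambda^2/4$. In this case $h_1,h_2,g_2>0$, so (11) and (13) apply. The inequality $\alpha_1\le\beta_1$ gives $\omega\le\omega_0$, and then (11) gives $I(x_2)+B\le C(\ell)$.

Finally, $x_2=0$ forces $x_1=k_1=1$ and $\ell=0$. The exponent is then $I(0)=C(0)$. ∎

We compare $C$ with the rate
$$G(x,k)=I(x)+2xD(k/x\|t)\,\mathbf 1[k\ge tx].$$
The factor $2$ is the gain from allowing signs. A rare piece that is less noisy than usual contributes its small weight to both $c_1$ and $c_2$ in (5).

**Lemma 5.5.** *There is a $\theta<1$ such that, for all $\eta\le\eta_*$ sufficiently close to $\eta_*$,*
$$C(\ell(x,k))\le\theta\,G(x,k)\qquad(0\le k\le x\le1).$$

The proof is in Appendix B.

### 5.3 Proof of Theorem 1.1

By Lemmas 3.1 and 3.2, it is enough to find signed cloners of cost $1+o(1)$ for each $\eta<\eta_*$ close to $\eta_*$. Write $\mathcal N_n=\sum_{m,j}c_{m,j}\mathcal E_{j,m}$ with $c_{m,j}=P(m)Q(j|m)$. We treat four groups of terms.

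**(a) $j\le n$.** Here $\mathcal E_{j,m}$ is a measure-and-prepare channel. Preparing the output twice gives a CP cloner.

**(b) $n<j\le j_0$ and $m\le m_0$.** We use Lemma 4.1.

**(c) $j>n^2$.** These terms sum to $c\mathcal F$, where $\mathcal F$ is a channel and $c$ is exponentially small in $n^2$. With a fixed state $\sigma$, use $c(\mathcal F\otimes\sigma+\sigma\otimes\mathcal F-\sigma\otimes\sigma\operatorname{Tr})$. Since $\Phi_{0,m}$ is completely depolarizing, every channel into $\mathcal B$ is at most $e^{O(n)}\mathcal N_n$. So the cost is $o(1)$.

**(d) $n<j\le n^2$, and $m>m_0$ or $j>j_0$.** Let $\bar j$ be a median of $Q(\cdot|\bar m)$. Put $\hat m=\min(m,\bar m)$ and $\hat j=\min(j,\bar j)$, and let $\mathcal P$ be a channel taking $\mathcal E_{j,m}$ to $\mathcal E_{\hat j,\hat m}$.

Write $Q_\le$ and $Q_\ge$ for the two tails of $Q(\cdot|m)$ at $j$. Lemma 2.1 gives $P(m)Q_\le\,\mathcal E_{j,m}\lesssim\mathcal N_n$. The corresponding bound holds at $(\hat m,\hat j)$, where the lower tail is at least $Q_\le/2$. One of the two tails is at least $1/2$, so $Q(j|m)\le2Q_\le Q_\ge$. Therefore
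$$c_{m,j}\,\mathcal E_{j,m}\lesssim Q_\ge\,\mathcal N_n,\qquad c_{m,j}\,\mathcal P\mathcal E_{j,m}\lesssim\frac{P(m)}{P(\hat m)}\,Q_\ge\,\mathcal N_n .\tag{14}$$
Here $P(m)\le P(\hat m)$. Moreover, there is a $\gamma'>0$ such that, throughout this group and for large $n$, both $c_{m,j}$ and $Q_\ge P(m)/P(\hat m)$ are at most $e^{-\gamma' n}$.

By Lemma 4.1 and (14), the map $c_{m,j}\mathcal P\mathcal E_{j,m}$ has a signed cloner of exponentially small cost. It remains to clone $c_{m,j}(\mathrm{id}-\mathcal P)\mathcal E_{j,m}$. To do so, apply (6) with $\mathcal Q=\mathrm{id}$ to each term of Lemma 5.2, processing the second output as in Lemma 5.4.

Consider one term. Since $\pi_{j,m}$ is stochastically increasing in $j$, equation (7) gives
$$Q_\ge\,\tau\le\tau':=\sum_{k\ge\bar k}P(k|m).$$
By Lemma 5.3 and (14), the weighted first marginals are $\lesssim\tau'\mathcal N_n$, with or without $\mathcal P$. The total coefficient satisfies $c_{m,j}w\lesssim\min(P(m)\tau',\,e^{-\gamma' n})$. By (3), $P(m)\tau'^2\lesssim e^{-nG}$, where $G=G(x_1,k_1)$. Now (5) and Lemmas 5.4 and 5.5 give
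$$\operatorname{cost}^2\ \lesssim\ \tau'\cdot c_{m,j}w\cdot e^{n\theta G}\ \lesssim\ e^{n(\theta G-\max(G,\gamma'))}\ \le\ e^{-(1-\theta)\gamma' n}.$$

Add the cloners from all four groups. The CP parts from (a) and (b) form a single CP map whose marginals are at most $\mathcal N_n$, so by (5) it has cost at most $1$. Group (c) has cost $o(1)$. What remains is a sum of polynomially many terms of exponentially small cost. ∎

## A The Marginal Formula

*Proof of Lemma 5.1.* Put $d=h'-h$, $g=m-h'$, $i=n-h'$ and $l=r-n+h$. Counting the ways to pair tensor factors, the trace over the second output contributes
$$\langle a^if^{l+d}|a^{i+d}f^l\rangle\ \propto\ \sum_c\frac{\langle f|a\rangle^{c+d}\langle a|f\rangle^c}{c!\,(c+d)!\,(i-c)!\,(l-c)!}.$$
The first output contributes $\langle b|a\rangle^h\langle a|b\rangle^{h'}\langle b|f\rangle^{g+d}\langle f|b\rangle^g$ to the symbol.

The integral of $|f\rangle\langle f|^{\otimes N}$ is the symmetric projector divided by $N+1$. The same count therefore gives
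$$\int\langle b|f\rangle^{g+d}\langle a|f\rangle^c\langle f|b\rangle^g\langle f|a\rangle^{c+d}\,df=\frac{g!\,(g+d)!\,c!\,(c+d)!}{(g+c+d+1)!}\sum_e\frac{\langle b|a\rangle^{e+d}\langle a|b\rangle^e}{e!\,(e+d)!\,(g-e)!\,(c-e)!}.$$
So the coefficient of $z^{h'+e}$ is proportional to
$$\frac1{e!\,(e+d)!\,(g-e)!}\sum_c\frac1{(i-c)!\,(l-c)!\,(c-e)!\,(g+c+d+1)!}.$$
By Vandermonde's identity, the sum over $c$ equals
$$\frac{(g+i+l+d+1-e)!}{(i-e)!\,(l-e)!}$$
times a factor independent of $e$. Setting $k=h'+e$ gives (9). This symbol is real, so the adjoint term contributes the same. ∎

## B The Rate Inequality

We prove Lemma 5.5, first at $\eta=\eta_*$. In this appendix $w=\sqrt2-1$. Then $u=w^2$, $s=w/2$, $\alpha_0=1-\eta$ and $\beta_0=\eta$. Put
$$\xi=\frac{1-\ell^2}{1+\ell^2}.$$
If $\xi\le0$, then $C=0$. For $\xi>0$ we show that
$$C\le0.348\,\xi^2\qquad\text{and}\qquad\xi^2\le2.87\,G .\tag{15}$$
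This suffices, since $0.348\times2.87<0.999$.

### B.1 The Bound on $C$

On the curve (12),
$$x=\frac{\eta(1-\xi)}{1-w\xi},\qquad k=\frac{\eta t(1-\xi)}{1-u\xi},\qquad e^\lambda=\frac{1+\xi}{1-w\xi}.$$
The last fraction in the definition of $C$ is at most $0.2105(1+\xi)$. Also
$$\lambda^2\le(e^\lambda-1)^2e^{-\lambda}=\frac{2\xi^2}{(1+\xi)(1-w\xi)}.$$
Hence $C/\xi^2\le F_1+(1-\xi)F_2$, where
$$F_1=\frac{I(x)}{\xi^2},\qquad F_2=\frac{\eta\,D(k/x\|t)}{\xi^2(1-w\xi)}+\frac{0.0617}{(1-u\xi)(1-w\xi)} .$$
We use the formula
$$D(a\|b)=(a-b)^2\int_0^1\frac{(1-y)\,dy}{b_y(1-b_y)},\qquad b_y=b+y(a-b).\tag{16}$$
It expresses $F_1$ and $F_2$ as positive mixtures of reciprocals of products of positive affine functions of $\xi$. So both are convex. Direct evaluation gives these upper bounds.

| $\xi$ | $0$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|
| $F_1$ | 0.1716 | 0.2264 | 0.2735 | 0.3466 |
| $F_2$ | 0.1623 | 0.2176 | 0.2611 | 0.3229 |

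Replace $F_1$ and $F_2$ by their chords on the three intervals. The resulting quadratics are at most $0.343$, $0.342$ and $0.3476$, respectively. This proves the first part of (15).

### B.2 The Bound on $G$

Define $\nu\ge0$ by $x/k-1=s\nu^2$. The function $\ell$ increases with $\nu$ and decreases with $x$. For $\nu\ge1$ the function $G$ does not depend on $\nu$, so we may assume that $\nu\le1$. Put
$$v=1-\nu^2,\qquad\delta=x-\eta,\qquad X=1+\sqrt2\,\delta,\qquad\zeta^2=1-2\delta-wv .$$
Then $G=I+\sqrt2XD$, where $I=I(x)$ and $D=D(k/x\|t)$. Also $\ell\sqrt X=\alpha_0\nu+\beta_0\zeta$. Squaring this gives
$$\xi=\sqrt2\,\delta+X\Lambda,\qquad\Lambda=\frac{H+b}{1-H-b},\qquad H=\alpha_0v,\qquad b=\frac s2(\nu-\zeta)^2 .$$
Note that $\zeta^2-\nu^2=2(H-\delta)$.

Let $\Lambda_0=H/(1-H)$. Jensen's inequality in (16) gives
$$D\ge\frac{ut\,v^2}{2\,(1-(u+t/3)v)\,(1-2uv/3)}.$$
It follows that
$$\frac{\Lambda_0^2}D\le1.20711\Big(1+\frac{0.0237v-0.0345v^2}{(1-\alpha_0v)^2}\Big)\le1.215 .$$
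For the last step, the numerator is at most $0.0041$, and it is positive only when the denominator exceeds $0.63$. Thus
$$(X\Lambda_0)^2\le0.8592\,X\cdot\sqrt2XD .\tag{17}$$

For $0\le\delta\le\alpha_0$, the Taylor series of $I$ at $\eta$ has nonnegative coefficients. This fact and Jensen's inequality give, respectively,
$$I\ge\delta^2(1+0.94\delta+1.66\delta^2+3.39\delta^3),\qquad I\ge\frac{\delta^2}{1-0.94\delta}.\tag{18}$$

**Case 1: $\delta\ge H$.** The difference $\nu-\zeta$ is nonnegative and increases with $\nu$. So $b\le b_1:=\frac s2(1-\sqrt{1-2\delta})^2$, and
$$X(\Lambda-\Lambda_0)\le\frac{Xb_1}{(1-\delta)(1-\delta-b_1)}\le\delta^2(0.104+1.16\delta).$$
For the last step, the middle expression divided by $\delta^2$ has nonnegative Taylor coefficients, so it is convex. Its values at $0$ and $\alpha_0$ are below $0.104$ and $0.442$.

By Cauchy–Schwarz, (17) and (18),
$$\frac{\xi^2}G\le\frac{(\sqrt2+0.104\delta+1.16\delta^2)^2}{1+0.94\delta+1.66\delta^2+3.39\delta^3}+0.8592X .$$
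Subtract the right side from $2.87$ and clear the denominator. The result is at least
$$0.01+\delta(0.38-1.1\delta)+\delta^3(4.5-5.5\delta),$$
which is positive for $\delta\le\alpha_0<0.3$.

**Case 2: $0\le\delta<H$.** Now $b\le\frac s2(\zeta^2-\nu^2)=sHy$, where $y=1-\delta/H\in(0,1]$. Since $\Lambda_0\le w$, convexity in $y$ gives
$$\frac\Lambda{\Lambda_0}\le\frac{1+sy}{1-swy}\le1+0.321y .$$
Using $\Lambda_0\ge H$, we obtain
$$\xi\le(\sqrt2-0.321X)\,\delta+1.321X\Lambda_0 .\tag{19}$$
By Cauchy–Schwarz, (17) and (18),
$$\frac{\xi^2}G\le(\sqrt2-0.321X)^2(1-0.94\delta)+1.5X .$$
The right side is convex on $[0,\alpha_0]$ and is below $2.8$ at both endpoints.

**Case 3: $\delta<0$.** If $x\le w$, then $\beta\ge\sqrt2$, so $\ell\ge1$ and $\xi\le0$. Otherwise, monotonicity in $x$ and (19) at $\delta=0$ give
$$\xi^2\le1.321^2\Lambda_0^2\le2.13D\le2.87\cdot2xD .$$

This proves (15).

### B.3 Nearby Values of $\eta$

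For $\eta\le\eta_*$ we have $\alpha_0+\beta_0=(1-\eta^2)/\eta^2\ge1$. Let $\hat\xi$ be defined like $\xi$, but with $\ell/(\alpha_0+\beta_0)$ in place of $\ell$. Then $\xi\le\hat\xi$, with equality at $\eta_*$, and $\hat\xi$ vanishes at the typical point.

By (16), the ratio $C/\xi^2$ extends to a jointly continuous function of $\eta$ and $\xi\in[0,1]$.

For the ratio $\max(\hat\xi,0)^2/G$, only the compact set $0\le v\le1$, $0.3\le x\le1$ matters when $\eta$ is near $\eta_*$. On this set, $G$ is continuous and vanishes only at $(\delta,v)=(0,0)$. Near that point, $G$ and $\hat\xi$ are smooth, and the Hessian of $G$ is positive definite. So the ratio is jointly continuous in $\eta$ and in polar coordinates about that point.

The suprema of both ratios are therefore upper semicontinuous at $\eta_*$. By (15), their product stays below $\theta=0.9995$ for $\eta$ close to $\eta_*$. ∎
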